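# Short proofs of prophet inequalities in Markov Chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm may serve at most $k$ of $T$ requests, whose nonnegative values depend on the state of a known finite Markov chain. Jia et al. (WWW 2023) proved two prophet inequalities for this model: a ratio of $1/2$ for one unit when the algorithm chooses the starting state, and a ratio close to $1$ for ergodic chains when the supply and the horizon are large. We give short, self-contained proofs of both. (i) With a free starting state, restarting a threshold algorithm and counting its runs gives the ratio $1/2$, for every $k$. (ii) For an ergodic chain with hitting time $\mathtt{Ht}$, one fixed threshold with random tie-breaking gives the ratio $1-1/\sqrt{k}-4\sqrt{\mathtt{Ht}/T}$ from any starting state. This implies the multi-unit theorem of Jia et al. and removes its logarithmic factors. The proof uses a Wald-type estimate, which we derive in a few lines, and the Cauchy–Schwarz inequality.

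## 1 INTRODUCTION

Stochastic models of online resource allocation often assume that requests are i.i.d. For a single resource with $k$ units, this assumption leads to a well-known short argument. Choose a threshold that $k$ requests pass in expectation, and serve such requests while supply lasts. By Wald's identity, the expected reward is proportional to the expected number of served requests. By a variance bound, that number is $k-O(\sqrt k)$.

Jia et al. [Jia et al. 2023] studied markets in which the request distribution is governed by a Markov chain. They showed that near-optimal allocation remains possible if the chain is ergodic, the supply is large, and the horizon is long compared to the hitting time. Their proof is considerably more involved than the i.i.d. argument. It solves a convex program to obtain a threshold for each state, caps the number of visits used at each state, and controls the budget with a Chernoff bound. It also needs an exponential tail bound for the number of visits to a state. That bound is obtained from tail estimates for return times and an extremal problem for their moment generating function.

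We show that the i.i.d. argument already works in the Markov model. The reason is that Wald's identity stays true up to an error worth $\mathtt{Ht}$ time steps.

### 1.1 Our Results

All results concern a single resource, unit consumption, a finite chain, and nonnegative values with finite means.

In Section 3, the chain is arbitrary and the algorithm chooses the starting state. We prove that a uniform threshold collects half of the offline optimum for every $k$ (Theorem 1). The case $k=1$ is Theorem 4 of [Jia et al. 2023]. The proof bounds one quantity, the total value above the threshold, from both sides.

Section 4 contains the main simplification. For ergodic chains and any starting state, a uniform threshold with random tie-breaking has competitive ratio at least
$$1-\frac1{\sqrt k}-4\sqrt{\frac{\mathtt{Ht}}{T}}$$
(Theorem 3). Thus $k\ge 1/\varepsilon^2$ and $T\ge16\,\mathtt{Ht}/\varepsilon^2$ suffice for the ratio $1-2\varepsilon$. This gives Theorem 6 of [Jia et al. 2023] with its stated constants (Corollary 4). One first-moment estimate (Lemma 2) controls the offline optimum, the algorithm's reward, and the fluctuation of demand. No convex program, per-state threshold, or exponential tail bound is used.

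### 1.2 Related Work

The closest work is [Jia et al. 2023], from which we take the model, the benchmark, and the two target theorems. We know of no other proofs of those theorems. Their single-unit proof applies the Markov property at the first acceptance, in their inequality (13). Our restart argument iterates that idea.

The prophet inequality for independent values is due to [Krengel and Sucheston 1977]. Inequality (1) below is the standard bound from threshold analyses such as [Samuel-Cahn 1984]. Half of the expected maximum is a familiar threshold, see [Kleinberg and Weinberg 2019], and [Correa et al. 2026] give a recent unified treatment of threshold rules. The rule that matches expected demand to supply, and its analysis for independent requests, are also standard [Gallego and van Ryzin 1994; Yan 2011; Arnosti and Ma 2021]. Section 4 follows that template.

Wald identities for Markov chains are classical [Fuh and Lai 1998; Moustakides 1999], as are the relations between occupation times and hitting times [Aldous and Fill 2002, Section 2.2]. Lemma 2 is a version of these facts, and we claim no novelty for it. Our contribution is the observation that it suffices for the whole multi-unit analysis.

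Other work on Markovian arrivals gives guarantees of different kinds. Jiang [Jiang 2023] approximates the optimal *online* policy in network revenue management. Constant additive regret against the offline optimum is known for finitely many request types [Vera and Banerjee 2021; Li et al. 2024; Li and Zhang 2026]. Those constants depend on the instance, whereas the ratio here depends only on $k$ and $\mathtt{Ht}/T$.

## 2 PRELIMINARIES

### 2.1 Markov Chains

Let $N$ be a finite set of states, and let $M_{xy}$ be the probability of a transition from $x$ to $y$. The walk is $s(1),s(2),\ldots$, and $\mathbf E_x$ denotes expectation when $s(1)=x$.

The chain is *ergodic* if every state can be reached from every other state. Periodic chains are allowed. An ergodic chain has a unique stationary distribution $\mathbf w=(w_x)_{x\in N}$. Following [Jia et al. 2023], we define
$$h_y(x)=\mathbf E_x\big[\min\{t\ge1: s(t)=y\}\big],\qquad \mathtt{Ht}=\max_{x,y}h_y(x).$$
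The expected return time to $y$ is $\mathtt{Rt}(y)=\sum_z M_{yz}h_y(z)$, so $\mathtt{Rt}(y)\le\mathtt{Ht}$.

### 2.2 Online Resource Allocation

At each time $t\in[T]$ a request arrives with a type $\theta(t)\sim F_{s(t)}$ and a value $v_t=v(\theta(t))\ge0$. Types are independent given the walk. The chain and the distributions $F_s$ are known, and values have finite means. The algorithm decides immediately whether to serve each request, and it may serve at most $k\ge 1$ in total.

We write $\mathcal H_t$ for the history of states and types through time $t$. Stopping times refer to this history. We may assume that each type includes an independent uniform label in $[0,1]$, which the algorithm draws itself and uses to break ties.

### 2.3 The Benchmark

The offline algorithm chooses its starting state and then sees all values:
$$\mathtt{kprophet}=\max_{s\in N}\mathbf E_s\Big[\max_{K\subseteq[T],\,|K|\le k}\ \sum_{t\in K}v_t\Big].$$
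For every $\tau\ge0$ we have $v_t\le\tau+(v_t-\tau)^+$, and therefore
$$\mathtt{kprophet}\ \le\ k\tau+\max_{s\in N}\mathbf E_s\Big[\sum_{t=1}^T(v_t-\tau)^+\Big].\tag{1}$$

## 3 PROPHET INEQUALITY

For general chains with a prescribed starting state, no constant ratio is possible [Jia et al. 2023, Section 4]. In this section the algorithm therefore chooses where the walk starts. Ergodicity is not required.

**Theorem 1.** *For any finite Markov chain and any $k,T\ge1$, let $\tau=\mathtt{kprophet}/(2k)$. There is a starting state from which serving the first $k$ requests of value at least $\tau$ gives expected reward at least $\frac12\,\mathtt{kprophet}$.*

*Proof.* Call a request *eligible* if its value is at least $\tau$. Let $D$ be the number of eligible requests and $V$ their total value, so that $\sum_t(v_t-\tau)^+=V-\tau D$. Start the walk at a state attaining the maximum in (1). Since $\mathtt{kprophet}=2k\tau$, that inequality reads
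$$\mathbf E[V]\ \ge\ k\tau\,\big(1+\mathbf E[D]/k\big).\tag{2}$$

Let $A$ be the algorithm's expected reward from its best starting state. On our walk, imagine restarting the algorithm with $k$ new units each time it runs out. There are $1+\lfloor D/k\rfloor$ runs, the last possibly empty, and together they collect exactly $V$.

Given the history before a run begins, that run faces a walk of length at most $T$ from some, possibly random, state. A shorter horizon cannot increase the reward, so the run's conditional expected reward is at most $A$. Summing over the runs gives
$$\mathbf E[V]\ \le\ A\sum_{j\ge0}\mathbf{Pr}[D\ge jk]\ \le\ A\,\big(1+\mathbf E[D]/k\big).\tag{3}$$
By (2) and (3), $A\ge k\tau=\frac12\,\mathtt{kprophet}$. □

## 4 MULTI-UNIT SETTING

A free starting state does not suffice for a ratio close to $1$, even for large $k$ [Jia et al. 2023, Section 5]. From now on the chain is ergodic, and the algorithm has no control over the starting state.

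For a function $f$ of the type, define its *stationary mean* by
$$\bar f=\sum_{y\in N}w_y\,\mathbf E_{\theta\sim F_y}[f(\theta)].$$
The next lemma is Wald's identity with an error term. The error is proportional to $\bar f$ rather than to the maximum of $f$, so rare states with large values need no special treatment.

**Lemma 2.** *Let the chain be ergodic, let $f\ge0$ have $\bar f<\infty$, and let $\sigma$ be a bounded stopping time. For every distribution of $s(1)$,*
$$\bar f\cdot\big(\mathbf E[\sigma]-\mathtt{Ht}\big)\ \le\ \mathbf E\Big[\sum_{t=1}^{\sigma}f(\theta(t))\Big]\ \le\ \bar f\cdot\big(\mathbf E[\sigma]+\mathtt{Ht}\big).$$

*Proof.* Fix a state $y$. For every state $x$,
$$\mathbb I[x=y]=w_y\Big(1+\sum_zM_{xz}h_y(z)-h_y(x)\Big).\tag{4}$$
Indeed, the expression in parentheses vanishes for $x\ne y$, by conditioning on the first transition. Its average over $x\sim\mathbf w$ is $1$ by stationarity, so its value at $y$ is $1/w_y$.

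The event $\{t\le\sigma\}$ is determined by $\mathcal H_{t-1}$. Hence (4) and the Markov property give a telescoping sum:
$$
\begin{aligned}
\mathbf E\Big[\sum_{t=1}^\sigma\mathbb I[s(t)=y]\Big]
&=w_y\,\mathbf E\Big[\sum_{t=1}^\sigma\big(1+h_y(s(t+1))-h_y(s(t))\big)\Big]\\
&=w_y\,\mathbf E\big[\sigma+h_y(s(\sigma+1))-h_y(s(1))\big].
\end{aligned}
$$
As $0\le h_y\le\mathtt{Ht}$, this lies between $w_y(\mathbf E[\sigma]-\mathtt{Ht})$ and $w_y(\mathbf E[\sigma]+\mathtt{Ht})$. Given $t\le\sigma$ and $s(t)=y$, the type $\theta(t)$ has distribution $F_y$. So multiplying by $\mathbf E_{F_y}[f]\ge0$ and summing over $y$ proves the lemma. □

**The algorithm.** If $k\ge T$, the algorithm $\mathcal A$ serves every request. Otherwise let $p=k/T$, and let $\mathbf{Pr}_{\bar F}$ denote probability under the stationary type distribution $\bar F=\sum_yw_yF_y$.

- Choose a quantile $\tau\ge0$ with $\mathbf{Pr}_{\bar F}[v>\tau]\le p\le\mathbf{Pr}_{\bar F}[v\ge\tau]$.
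- Call a request *eligible* if $v>\tau$, or if $v=\tau$ and its label is at most $q$. Choose $q\in[0,1]$ so that a type drawn from $\bar F$ is eligible with probability exactly $p$.
- Serve the first $k$ eligible requests.

**Theorem 3.** *For any finite ergodic Markov chain, any $k,T\ge1$, and any starting state, the expected reward of $\mathcal A$ satisfies*
$$\mathbf E[\mathcal A]\ \ge\ \Big(1-\frac1{\sqrt k}-4\sqrt{\frac{\mathtt{Ht}}T}\Big)\cdot\mathtt{kprophet}.$$

*Proof.* Put $\delta=\mathtt{Ht}/T$ and $\rho=1-1/\sqrt k-4\sqrt\delta$. We may assume $\rho>0$, so $\delta<1/16$. If $k\ge T$, Lemma 2 with $f=v$ and $\sigma=T$ gives the ratio $\frac{1-\delta}{1+\delta}\ge1-2\delta\ge\rho$.

Now let $k<T$. Let $a(\theta)\in\{0,1\}$ indicate eligibility, so $\bar a=p$. Let $\mu$ be the stationary mean of $v\cdot a$, and let $D=\sum_{t=1}^Ta(\theta(t))$ be the *demand*.

*The offline optimum.* The function $(v-\tau)^+=(v-\tau)a$ has stationary mean $\mu-p\tau$. By (1), Lemma 2, and $k=pT$,
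$$\mathtt{kprophet}\ \le\ k\tau+(T+\mathtt{Ht})(\mu-p\tau)\ \le\ (1+\delta)\,T\mu.\tag{5}$$

*The reward.* Let $\sigma$ be the time of the $k$-th eligible request, or $T$ if $D<k$. Lemma 2 for $f=v\cdot a$ and for $f=a$ gives
$$\mathbf E[\mathcal A]\ge\mu\,\big(\mathbf E[\sigma]-\mathtt{Ht}\big),\qquad \mathbf E[\min(D,k)]\le p\,\big(\mathbf E[\sigma]+\mathtt{Ht}\big).$$
We eliminate $\mathbf E[\sigma]$ and use $\min(D,k)\ge k-|D-k|$ to get
$$\mathbf E[\mathcal A]\ \ge\ \Big(1-2\delta-\frac{\mathbf E|D-k|}{k}\Big)\,T\mu.\tag{6}$$

*The demand.* Write $D-k=\sum_{t=1}^Td_t$, where $d_t=a(\theta(t))-p$. Given $\mathcal H_t$, the remaining requests come from a walk of length $T-t$ in the same chain. Lemma 2 for $f=a$ on that walk gives
$$\Big|\,\mathbf E\Big[\sum_{u=t+1}^Td_u\ \Big|\ \mathcal H_t\Big]\Big|\ \le\ p\,\mathtt{Ht}=k\delta.$$
Expanding the square and conditioning the $t$-th term on $\mathcal H_t$, we obtain
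$$\mathbf E\big[(D-k)^2\big]=\mathbf E\Big[\sum_{t=1}^T\Big(d_t^2+2d_t\sum_{u=t+1}^Td_u\Big)\Big]\ \le\ \mathbf E\Big[\sum_{t=1}^T\big(d_t^2+2k\delta\,|d_t|\big)\Big].$$
The stationary means of $(a-p)^2$ and $|a-p|$ are $p(1-p)$ and $2p(1-p)$. By Lemma 2 once more, the right-hand side is at most
$$(T+\mathtt{Ht})\,p\,(1+4k\delta)=(1+\delta)(k+4\delta k^2)\ \le\ k+9\delta k^2.$$
The Cauchy–Schwarz inequality now gives
$$\frac{\mathbf E|D-k|}{k}\ \le\ \sqrt{\frac1k+9\delta}\ \le\ \frac1{\sqrt k}+3\sqrt\delta.\tag{7}$$

Finally, substitute (7) into (6). Using $\sqrt\delta\ge3\delta$, then $0<\rho\le1$ and (5),
$$\mathbf E[\mathcal A]\ \ge\ (\rho+\sqrt\delta-2\delta)\,T\mu\ \ge\ (\rho+\delta)\,T\mu\ \ge\ \rho\,(1+\delta)\,T\mu\ \ge\ \rho\cdot\mathtt{kprophet}.\qquad\square$$

**Corollary 4** (Theorem 6 of [Jia et al. 2023])**.** *Let the chain be finite and ergodic, $0<\varepsilon<1/2$, and $\Delta\ge1$. Suppose that*
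$$k\ge\frac{2\ln(1/\varepsilon)}{\varepsilon^2}\qquad\text{and}\qquad T\ge16e\cdot\frac{\mathtt{Ht}}{\varepsilon^2}\cdot\Big(\ln\frac{\mathtt{Ht}}{\mathtt{Rt}(s)}+2\Big)\cdot\frac{1.1\Delta}{1-\varepsilon}$$
*for at least one state $s$. Then, from any starting state, $\mathbf E[\mathcal A]\ge(1-e^{-\Delta})(1-2\varepsilon)\cdot\mathtt{kprophet}$.*

*Proof.* Since $2\ln2>1$ and $\mathtt{Rt}(s)\le\mathtt{Ht}$, the hypotheses imply $k\ge1/\varepsilon^2$ and $T\ge16\,\mathtt{Ht}/\varepsilon^2$. Theorem 3 gives the ratio $1-2\varepsilon$, even without the factor $1-e^{-\Delta}$. □

**Remark 1.** *The algorithm $\mathcal A$ differs from that of [Jia et al. 2023]. It stores one threshold and one tie-breaking probability, and it never looks at the market state. Their Lemma 5, the exponential tail bound on visit counts, is neither used nor reproved here. We also do not treat the multi-resource extension outlined in their Remark 3.*
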